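\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\head}[1]{\vspace{0.3cm}\noindent{\bf #1}\ }

\begin{document}

\title{The Two-Sided Random Shift Equation Has Non-Exponential Solutions with H\"older Densities When $3\le k\le n-3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The equation $X_{n-k:n-1}+X_n/n\stackrel{d}{=}X_{n-k:n}+X_{n+1}/k$ is known to characterize the exponential distribution among analytic densities that are positive at the origin. We show that for $3\le k\le n-3$ analyticity cannot be replaced by continuity. There is a continuum of non-exponential solutions whose densities are positive, H\"older continuous on $[0,\infty)$, and arbitrarily close to $e^{-x}$ in ratio. For minima ($k=n-1$) the opposite holds: a non-negative solution is exponential as soon as its distribution function has a finite positive right derivative at the origin.
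\end{abstract}

\section{Introduction and main results}

Let $X_1,\ldots,X_{n+1}$ be independent non-negative random variables with common cdf $F$, and let $X_{j:m}$ be the $j$th smallest of $X_1,\ldots,X_m$. Fix $1\le k\le n-1$. If $F$ is exponential, the Sukhatme--R\'enyi representation gives
\be\label{eq}
X_{n-k:n-1}+\frac1n\,X_n\stackrel{d}{=}X_{n-k:n}+\frac1k\,X_{n+1}.
\ee
When the shifts $X_n$ and $X_{n+1}$ are replaced by independent unit exponentials, the converse is due to Weso\l owski and Ahsanullah \cite{WA}; see also \cite{CLS}. Chakraborty and Yanev \cite{CY} proved the converse for (\ref{eq}) itself, for an analytic density $f$ with $f(0)>0$.

Their proof computes the Maclaurin coefficients of $f$ one at a time, following Arnold and Villase\~nor \cite{AV}. The same method and the same kind of hypothesis underlie \cite{YC}, \cite{MO} and the recent paper \cite{ADMO}. Such characterizations are used to build goodness-of-fit tests \cite{Ni}, and data cannot confirm analyticity. It is therefore important to know whether the smoothness is needed only by the method. For $n=2$ some condition is necessary, since (\ref{eq}) reduces to $2X_{1:2}\stackrel{d}{=}X_1$, which has log-periodic solutions (cf.\ \cite{GK}). These disappear once $f$ is continuous at the origin, so one might expect a continuous positive density to suffice in general. Our main result shows that it does not.

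\head{Theorem 1} Let $3\le k\le n-3$. There is $\gamma=\gamma(n)>0$ such that, for every $\epsilon\in(0,1)$, equation (\ref{eq}) has a continuum of solutions whose densities $f$ are H\"older continuous of order $\gamma$ on $[0,\infty)$, satisfy
\[
(1-\epsilon)e^{-x}\le f(x)\le(1+\epsilon)e^{-x},\qquad x\ge0,
\]
and have unbounded variation on every subinterval. In particular, none of them is exponential.

\vspace{0.3cm}
The smallest case is $X_{3:5}+X_6/6\stackrel{d}{=}X_{3:6}+X_7/3$. The phenomenon depends on the rank. For minima the first Maclaurin coefficient alone suffices, and no density is needed.

\head{Theorem 2} Let $k=n-1\ge1$, and suppose that $F(x)/x\to\theta\in(0,\infty)$ as $x\downarrow0$. Then (\ref{eq}) holds if and only if $F(x)=1-e^{-\theta x}$, $x\ge0$.

\vspace{0.3cm}
We do not decide whether a continuous positive density suffices for the remaining values of $k$ among $1$, $2$ and $n-2$. The exponent $\gamma$ that we obtain is small.

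The proof of Theorem 1 follows the scheme of convex integration, which goes back to Nash \cite{Na}, in the form given to it by De Lellis and Sz\'ekelyhidi \cite{DS}. One starts from a solution of a relaxed problem and removes its defect by the mean square of faster and faster oscillations. The ingredient special to (\ref{eq}) is Lemma 4. A very small change of $F$ near the origin suppresses the characteristic functions of both shifts in a prescribed band of frequencies, and the order statistics can then oscillate freely in that band. An earlier oscillating counterexample, for a characterization by spacings, is due to Rossberg \cite{Ro}.

Section 2 contains four lemmas. The theorems are proved in Sections 3 and 4.

\section{Preliminaries}

In Sections 2 and 3 we assume $k\ge3$ and $r:=n-k\ge3$. Functions are defined on $[0,\infty)$. We write $*$ for convolution, $\hat g$ for the Laplace transform, $D=d/dx$, $g_{[a]}(x)=g(ax)$, and $u(x)=1-e^{-x}$. The cdfs of $X_{r:n-1}$ and $X_{r:n}$ are $A(F)$ and $B(F)$, where
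\[
A'(t)=\frac{(n-1)!}{(r-1)!(k-1)!}\,t^{r-1}(1-t)^{k-1},\qquad B'(t)=\frac nk(1-t)A'(t).
\]
For an absolutely continuous $F$, equation (\ref{eq}) reads
\be\label{conv}
A(F)*DF_{[n]}=B(F)*DF_{[k]}.
\ee
Put $P=(A,B)$. The polynomials
\be\label{det}
\det(P',P'')=-\frac nk(A')^2,\qquad \det(P'',P''')=-\frac nk(A')^3\Big(\frac1{A'}\Big)''
\ee
have no zeros in $(0,1)$, because $(\log A')''<0$. Define the \emph{error} of a triple of functions by
\[
E(F,z,Q)=P(F)+\tfrac12QP''(F)-\big(z*F_{[k]},\ z*F_{[n]}\big).
\]
If $E=0$ and $Q=0$, then (\ref{conv}) holds. For example, $E(u,z_e,0)=0$ when $\hat z_e(s)=\prod_{k<i<n}i/(s+i)$.

The first lemma gives a triple in which $Q$ is positive and $E$ is much smaller than $Q$.

\head{Lemma 1} Let $L$ and $\Lambda$ be sufficiently large integers. For all small $\ell>0$ there are a number $\sigma=1+o(1)$, a smooth cdf $F_0$ on $[0,\infty)$, and smooth functions $z_0,Q_0$ with the following properties. The constants do not depend on $\ell$.

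(a) Uniformly in $x$, $F_0'=(1+o(1))e^{-\sigma x}$ and
\[
|D^{m+1}F_0|+|D^mz_0|+|D^mQ_0|\le C_m\ell^{-m}e^{-\sigma x}.
\]
On $[0,\ell/(4n)]$ we have $F_0=u+O(x^L)$ and $z_0=O(x^{r-2})$. At infinity, $F_0$ and $z_0$ are polynomials in $e^{-\sigma x}$, up to remainders that are $O(e^{-2\Lambda\sigma x})$ together with their derivatives.

(b) $Q_0\asymp x^L$ on $(0,\ell]$ and $Q_0\asymp\ell^{L+r-2}(1+x^{2-r})e^{-\Lambda\sigma x}$ on $[\ell,\infty)$. Moreover, $|D^mQ_0|\le C_m(1+1/x)^mQ_0$.

(c) $|E(F_0,z_0,Q_0)|\le Q_0^{1.6}$.

\head{Proof.} (i) \emph{The linearized equation.} Let $h=e^{-x}\int_0^xg$ and $q=O(x^2)$, and consider the triple
\be\label{triple}
(u+\varepsilon h,\ z_e+\varepsilon\zeta,\ \varepsilon e^{-2x}q).
\ee
Put
\[
V=hP'(u)+\tfrac12e^{-2x}qP''(u)-(z_e*h_{[k]},\ z_e*h_{[n]})
\]
and $\mathcal DV=(D+k)V_1-\frac kn(D+n)V_2$. If $\mathcal DV=0$, then $\zeta=k^{-1}D(D+k)V_1$ satisfies $V=(\zeta*u_{[k]},\zeta*u_{[n]})$, so the error of (\ref{triple}) has no term linear in $\varepsilon$.

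Direct calculation gives $\mathcal DP(F)=FA'(F)(F'+F-1)$. Expanding this identity to second order about $F=u$, we find that $\mathcal DV=0$ is equivalent to
\be\label{lin}
u^rg+\tfrac12u^{r-1}\big(r-(n-1)u\big)q'=Y,
\ee
where
\be\label{Y}
\prod_{i=1}^{r-1}\Big(1+\frac Di\Big)Y=g_{[k]}-e^{-rx}g_{[n]},\qquad Y=O(x^{r-1})\ \mbox{ at }0.
\ee
The solution $g=1$, $q=0$ corresponds to a change of scale.

(ii) \emph{A solution away from the origin.} Ignore the conditions at $0$ for now. For rapidly decreasing $g$, solve (\ref{Y}) from infinity:
\be\label{back}
Y(x)=(-1)^{r-1}\int_0^\infty g(t)\Big[\frac1k\Gamma\Big(\frac tk-x\Big)-\frac{e^{-rt/n}}n\Gamma\Big(\frac tn-x\Big)\Big]dt .
\ee
Here $\Gamma(t)=(r-1)e^t(e^t-1)^{r-2}$ for $t>0$, and $\Gamma=0$ otherwise. The bracket is positive for $t>kx$ and zero for $t\le kx$. Define $x_*$ by $u(x_*)=r/(n-1)$. If $Y-u^rg$ vanishes at $x_*$, then (\ref{lin}) and $q(\infty)=0$ determine a smooth $q$ on $(0,\infty)$.

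If $r$ is even, let $g_1\ge0$ be a non-zero smooth bump supported in $(x_*/2,x_*)$. If $r$ is odd, let $g_1\le0$ be one supported in $(x_*,2x_*)$. In both cases $Y-u^rg_1$ vanishes near $x_*$, is $\le0$ to the left of $x_*$, is $\ge0$ to the right, and is negative at $0$. Hence $q_1\ge0$ everywhere, and $q_1\asymp x^{2-r}$ on $(0,x_*/2]$.

Next let $g_2$ vanish near $0$ and equal $(r-(n-1)u+\tau)e^{-(\Lambda-2)x}$ on $[x_*/2,\infty)$. On this half-line $e^{(\Lambda-2)x}Y\to0$ in $C^1$ as $\Lambda\to\infty$. So some small $\tau$ makes $Y-u^rg_2$ vanish at $x_*$, and then $q_2'=(-2u+o(1))e^{-(\Lambda-2)x}$ uniformly on the half-line.

For a small fixed $c>0$, the function $g_{\rm out}=g_1+cg_2$ therefore has $Y_{\rm out}(0)<0$ and $q_{\rm out}\asymp(1+x^{2-r})e^{-(\Lambda-2)x}$.

(iii) \emph{The conditions at the origin.} Choose a smooth $\vartheta$ with $\vartheta'<0$ on $(0,\infty)$, $\vartheta(y)=2-y^{L-1}$ on $[0,1]$, and $\vartheta(y)=y^{1-r}$ for $y\ge2$. Take $g=g_{\rm out}+\ell^{1-r}\tilde g(x/\ell)$, where
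\[
\tilde g=c_1D^{r-1}\big(y^{r-1}(y\vartheta)'\big)+\sum_{i=1}^r\tau_i\beta_i,\qquad \beta_i\in C_c^\infty(1,2).
\]
This does not change $Y$ or $q$ on $[2\ell,\infty)$. As $\ell\to0$, the term $u^rg$ is $O(\ell)$ on $[0,2\ell]$. The function $Y(\ell y)$ converges, with its derivatives, to the solution of $D^{r-1}\tilde Y=(r-1)!(\tilde g_{[k]}-\tilde g_{[n]})$ that equals $Y_{\rm out}(0)$ for $y\ge2$. If all $\tau_i=0$ and $c_1>0$ is suitably chosen, then
\[
\tilde Y=c_1(r-1)!\,y^{r-1}\tilde q\,',\qquad \tilde q(y)=y\big(\vartheta(ky)-\vartheta(ny)\big).
\]
Thus the $r$ linear conditions $Y=O(x^{r-1})$ and $q(0)=0$ hold in the limit.

Let $\beta_1,\ldots,\beta_{r-1}$ have independent vectors of moments of orders $0,\ldots,r-2$. They act invertibly on the first $r-1$ Taylor coefficients of $\tilde Y$. Let $\beta_r=D^{r-1}(y^{r-1}\varphi)$, where $\varphi\in C_c^\infty(1,2)$ and $\int\varphi=1$. It leaves these coefficients unchanged, and it changes the limit of $\ell^{r-2}q(0)$ by a non-zero multiple of $1/k-1/n$. Hence for small $\ell$ the conditions hold exactly, with some $\tau_i=o(1)$.

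Now $\ell^{r-2}q(\ell y)$ converges smoothly on $[0,2]$ to a positive multiple of $\tilde q$, and $\tilde q\asymp y^L$ there. On $[0,\ell]$ the function $g$ is a constant plus a multiple of $x^{L-1}$, so (\ref{lin}) gives $q=O(x^L)$ for each $\ell$. With $\varepsilon=\ell^{L+r-2}$ we obtain (b), so far with $\sigma=1$.

(iv) \emph{The nonlinear terms.} The error of (\ref{triple}) is $O(\eta)$, where $\eta=\ell^{2L-C}$ and $C$ depends only on $n$. For large $L$ we have $\eta=o(\varepsilon^{1.6})$. This gives (c) except near $0$ and $\infty$, where we make changes of size $O(\eta)$.

On $[0,\ell]$ write $\varepsilon g=\rho-1-c_2x^{L-1}$, with $c_2\asymp1$. The triple generated by the term $-c_2x^{L-1}$ alone has error $O(x^{2L-C})$. So does its dilation $(F_{[\rho]},\rho z_{[\rho]},Q_{[\rho]})$, which differs from (\ref{triple}) by $O(\eta)$ on $[0,\ell/n]$. Use this dilation on $[0,\ell/(2n)]$ and join it to (\ref{triple}) by a cutoff.

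At infinity $F=1-c_3e^{-x}+O(e^{-(\Lambda-1)x})$. Modulo $O(\eta e^{-2\Lambda x})$, the error is a polynomial in $e^{-x}$ with coefficients $O(\eta)$. Its exponents are $0$; $k,\ldots,n-1$ in the first component; $k+1,\ldots,n$ in the second; and $\Lambda+k-2,\ldots,2\Lambda$ in both. A term $e^{-ix}$ of $z$ contributes $\hat F_{[a]}(-i)e^{-ix}$ to $z*F_{[a]}$, where transforms are continued meromorphically. We remove the polynomial in three steps.

First, the coefficients of $e^{-ix}$ in $z$ are bounded away from $0$ for $k<i<n$. These exponents are removed by adding to $F$ a bump that adjusts $\hat F$ at the distinct points $-i/k$ and $-i/n$.

Second, take $i=\Lambda+k-2,\ldots,2\Lambda$ in turn. A multiple of $e^{-ix}$ added to $z$ removes the exponent $i$ from the second component. A multiple of $e^{-(i-k+2)x}$ added to $Q$ then removes it from the first, and affects the second only at higher exponents. Both additions are cut off near $0$.

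Third, a bump added to $z$ that adjusts $\hat z(0)$, $\hat z(-k)$ and $\hat z(-n)$ removes the exponents $0$, $k$ and $n$.

Finally, dilate by $\sigma=1/\rho$. The proof is complete.

\vspace{0.3cm}
We now fix the parameters, in the following order. Put $M=20n$. Take $L$ large in terms of $n$, put $G=L/2-1/4$, and take $\Lambda\ge400nG$. Take an integer $J$ so large that $b=G^{1/(J+0.9)}$ satisfies $L(b-1/b)<0.01$. Then take a large integer $N$, and last a large $\lambda_0$. Set
\[
\lambda_j=\lambda_0^{b^j},\qquad \xi_j=\lambda_j^G,\qquad \delta_j=\lambda_j^{-L}=\xi_j^{-2}\lambda_j^{-1/2},\qquad T_j=\frac{3n}\Lambda\log\xi_j,
\]
and apply Lemma 1 with $\ell=1/\lambda_{-1}$. At stage $j$ we drop the index from $\lambda,\xi,T$ and put $\mu_i=\lambda^{b^{i/10}}$. Thus
\[
\lambda=\mu_0\ll\mu_1\ll\cdots\ll\mu_9=\xi_{j-J}\ll\lambda_{j+1},\qquad \frac{\delta_{j-1}}{\delta_{j+1}}\le\lambda^{0.01},\qquad e^{\sigma T}\le\lambda^{0.01}.
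\]
Constants may depend on everything except $j$ and $\lambda_0$. We write $O^*(\eta)$ for $O(\eta\lambda^{C})$ with an exponent $C$ depending only on $n$. Since $G$ is large, $\lambda^C\le\xi^{0.05}$. A quantity is \emph{negligible} if it is $O(\xi^{-4M})$.

A \emph{wave sum} is an expression $g=\sum_\nu g_\nu(x)e^{i\nu x}$ over \emph{frequencies} $\nu=\sum_{i=j-J}^jt_i\xi_i$, where the $t_i$ range over finite sets independent of $j$ and $\lambda_0$. Distinct frequencies differ by at least $c\mu_9$. We call $t_j$ the \emph{mode} of $\nu$. A bound on a wave sum always means a bound on $\sum_\nu|g_\nu|$.

An amplitude $g$ has \emph{scale} $\mu$ if $|D^mg|\le C\xi^{C'}\mu^m$ for $m\le N$, with $C'$ independent of $N$. We choose $N$ so that $(\mu_i/\mu_{i+1})^N$ outweighs all the powers $\xi^{C'}$ and $\xi^{CM}$ that occur. By interpolation, an amplitude of scale $\mu_8$ with $|g|\le\eta$, where $\eta\ge\xi^{-4M}$, satisfies
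\be\label{interp}
|D^mg|\le C\eta\mu_9^m,\qquad m\le N.
\ee
We regard $ge^{i\nu x}*H$ as having frequency $\nu$ and amplitude $g*(He^{-i\nu x})$, which inherits the scale of $g$. Fix $\chi\in C_c^\infty(1,2)$ with integral $1$ and vanishing moments of orders $1,\ldots,N$, and put $\chi_\mu=\mu\chi_{[\mu]}$.

\head{Lemma 2} Let $g$ have scale $\mu_8$ and compact support in $(0,T]$, and let $|g|\le\eta$, where $\xi^{-4M}\le\eta\le\xi^{2M}$. Let $\nu$ have non-zero mode, and let $a\in\{k,n\}$. The following hold up to negligible terms.

(a) $ge^{i\nu x}*\tilde ge^{i\nu'x}=0$ if $\tilde g$ is another such amplitude and $\nu'\ne\nu$ is any frequency.

(b) $z_0*ge^{i\nu x}$ is $O^*(\eta\xi^{1-r})$ and is supported in ${\rm supp}\,g$.

(c) With $\Phi_{a,\nu}(s)=-a\nu^{-2}\big(1-(2s+a)/(i\nu)\big)$,
\[
(F_0)_{[a]}*ge^{i\nu x}=e^{i\nu x}\sum_{m<N}\frac{\hat u_{[a]}^{(m)}(i\nu)}{m!}D^mg=e^{i\nu x}\big(\Phi_{a,\nu}(D)g+O^*(\eta\xi^{-4})\big).
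\]

(d) $\chi_{\mu_i}*g=g$ if $g$ has scale $\mu_{i-1}$.

\head{Proof.} For (a), integrate by parts $N$ times. Do the same for (b), where the boundary terms start at order $\nu^{1-r}$ because $z_0=O(x^{r-2})$. For (c), the expansion with $u$ in place of $F_0$ follows in the same way, and $\hat u_{[a]}(s)=a/(s(s+a))$. Since $F_0-u$ vanishes to order $L$ at $0$, it contributes $O(T\eta(\mu_9/\xi)^L)$ by (\ref{interp}), which is negligible. Part (d) is Taylor's formula. The proof is complete.

\vspace{0.3cm}
The next lemma supplies a profile with prescribed moments whose Laplace transform has no zeros in the right half-plane. Put $A_W(y)=W^{r-1}A'(u(y/W))$.

\head{Lemma 3} Let $\beta>0$ and $1/W>0$ be small, and let $(c_0,\ldots,c_{r-2})\in\mathbb C^{r-1}$ be close to $(1,0,\ldots,0)$. There is a polynomial $p$, with bounded degree and coefficients, such that the function $K$ defined by
\[
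\hat K(s)=(s+\beta)^{2N}(1+s)^{-4N}\exp p\Big(\frac1{1+s}\Big)
\]
satisfies $\int_0^\infty y^mK(y)A_W(y)^{-1}dy=c_m$ for $0\le m\le r-2$.

\head{Proof.} The function $K$ is smooth, vanishes to order $2N-1$ at $0$, and is $O(e^{-y/2})$ together with its derivatives. So the moments extend continuously to $\beta=1/W=0$, where $A_W$ is a multiple of $y^{r-1}$. Now
\[
\int_0^\infty K(y)y^{-1-i}dy=\frac1{i!}\int_0^\infty s^i\hat K(s)\,ds .
\]
With $v=1/(1+s)$, the limiting moments are therefore non-zero multiples of $\int_0^1e^{p}\omega_i\,dv$, $0\le i\le r-2$. The polynomials $\omega_i=(1-v)^{2N+i}v^{2N-i-2}$ are linearly independent.

Take a continuous function with the required integrals against the $\omega_i$. Add to it $t(\mathcal P_d+i\mathcal P_{d+1})$, where the $\mathcal P_d$ are the Legendre polynomials of $[0,1]$ and $d>4N$. The integrals do not change. Consecutive Legendre polynomials have no common zero, so for large $t$ the sum has the form $e^g$ with $g$ continuous. The linear map $p\mapsto(\int pe^g\omega_i)_i$ takes some finite-dimensional space of polynomials isomorphically onto $\mathbb C^{r-1}$. By the Weierstrass and implicit function theorems, we can replace $g$ by a nearby polynomial and keep the integrals. A second application of the implicit function theorem, with parameters $\beta$, $1/W$ and $c_m$, completes the proof.

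\head{Lemma 4} Let $\omega$ be a frequency with non-zero mode. There are wave sums $h_\omega,z_\omega,q_\omega$, with frequencies among $\omega/k,\omega/n,\omega/(kn)$ and amplitudes of scale $\mu_8$ supported in $[1/\mu_8,1/\mu_1]$, with the following properties.

(a) $h_\omega=O^*(\xi^{-2})$, $z_\omega=O^*(1)$, and $|q_\omega|\le C\xi^{-2}\lambda^{-0.99}$.

(b) Let $g$ be as in Lemma 2 and of scale $\mu_1$. Then $ge^{i\nu x}*(F_0+h_\omega)_{[a]}$ is negligible for $a\in\{k,n\}$ and $\nu\in\{a\omega/k,a\omega/n\}$.

(c) The expression
\[
h_\omega P'(u)+\tfrac12q_\omega P''(u)-\big(z_\omega*(F_0+h_\omega)_{[k]},\ z_\omega*(F_0+h_\omega)_{[n]}\big)
\]
is $O^*(\xi^{-4})$, and is negligible for $x\ge2/\mu_1$.

\head{Proof.} Put $\nu_1=\omega/k$, $\nu_2=\omega/n$ and $\nu_3=\omega/(kn)$. We construct $h_\omega=\sum_ld_le^{i\nu_lx}$, $z_\omega=\sum_l\zeta_le^{i\nu_lx}$ and $q_\omega=qe^{i\nu_3x}$. The amplitudes are cut off smoothly to $[1/\mu_8,1/\mu_1]$ after they have been defined. They decay like $e^{-c\mu_2x}$, and for $x\le2/\mu_8$ they are $O^*((\mu_6x)^N)$, so the cutoff affects none of the estimates.

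(i) \emph{Suppressing the shifts.} Let $(W_1,\beta_1)=(\mu_6,\mu_5/\mu_6)$ and $(W_2,\beta_2)=(\mu_3,\mu_2/\mu_3)$. For $l=1,2$ apply Lemma 3 with these values and with $c_m=(-W_l)^m\hat u^{(m)}(i\nu_l)/\hat u(i\nu_l)$. Put
\[
d_l^0(x)=-\hat u(i\nu_l)\,W_l\,\frac{K(W_lx)}{A_{W_l}(W_lx)},\qquad K_l=A'(u)d_l^0 .
\]
Then $K_l$ is a constant multiple of $K(W_lx)$, and $d=d_l^0$ satisfies
\be\label{mom}
\hat d^{\,(m)}(0)=-\hat u^{(m)}(i\nu_l)
\ee
for $m\le r-2$.

For $r-1\le m<N$ the right-hand side of (\ref{mom}) is $O(\xi^{-2-m})$. For these $m$ the function $y^m/A_W$ is smooth at $0$. Integrating by parts the factor $(D+\beta)^{2N}$ of $K$, we see that the left-hand side is $O(\beta_l^NW_l^{-m})$. Since $r-1\ge2$, a combination of bumps supported in $(1/W_l,2/W_l)$, of size $O^*(\xi^{-4})$, makes (\ref{mom}) hold for all $m<N$. Let $d_l$ be the corrected function. Taylor's formula for $g*(d_l)_{[a]}$ and Lemma 2(a),(c) give (b).

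(ii) \emph{Balancing $d_1$ and $d_2$.} We have
\[
d_lP'(u)=\Big(K_l,\ \frac nke^{-x}K_l\Big)+O^*(\xi^{-4}).
\]
In the half-plane ${\rm Re}\,s\ge-\mu_2/2$, the function $\hat K_l$ has no zeros and its logarithmic derivative is $O(1/\lambda)$. So $\rho_l(s)=\hat K_l(s+1)/\hat K_l(s)$ is analytic and equal to $1+O(1/\lambda)$ there.

Let $\Phi^-_{a,\nu}(s)=-a^{-1}\nu^2(1+(2s+a)/(i\nu))$, the two-term inverse of $\Phi_{a,\nu}$. Define
\begin{align*}
\zeta_1&=\Phi^-_{k,\nu_1}(D)K_1, & \hat\pi_1&=\Big(\frac nk\,\Phi_{k,\nu_1}\rho_1-\Phi_{n,\nu_1}\Big)\hat\chi_{\mu_7},\\
\zeta_2&=\Phi^-_{n,\nu_2}(D)\Big(\frac nke^{-x}K_2\Big), & \hat\pi_2&=\Big(\frac kn\,\Phi_{n,\nu_2}\rho_2^{-1}-\Phi_{k,\nu_2}\Big)\hat\chi_{\mu_7}.
\end{align*}
Then, up to $O^*(\xi^{-4})$,
\be\label{bal}
\begin{aligned}
d_1P'(u)&=\big(\Phi_{k,\nu_1}(D)\zeta_1,\ \ \Phi_{n,\nu_1}(D)\zeta_1+\zeta_1*\pi_1\big),\\
d_2P'(u)&=\big(\Phi_{k,\nu_2}(D)\zeta_2+\zeta_2*\pi_2,\ \ \Phi_{n,\nu_2}(D)\zeta_2\big).
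\end{aligned}
\ee
The leading terms cancel in the brackets defining $\hat\pi_l$, which are $O(\xi^{-2}\lambda^{-1}(1+|s|/\xi))$. By Laplace inversion, $\pi_l$ vanishes on $[0,1/\mu_7]$, has scale $\mu_7$, and satisfies
\[
|\pi_l|\le C\xi^{-2}(\mu_7/\lambda)e^{-\mu_2x/2}.
\]

One amplitude can play the roles of both $\pi_1$ and $\pi_2$. Put $p_1=(\pi_1)_{[1/n]}$, $p_2=(\pi_2)_{[1/k]}$ and
\[
d_3=p_1+\chi_{\mu_4}*(p_2-p_1).
\]
The function $\zeta_1$ contains the factor $\mu_6^{-2N}(D+\mu_5)^{2N}$, so its convolution with an amplitude of scale $\mu_4$ is negligible. The function $\zeta_2$ has scale $\mu_3$, so convolution with $\chi_{k\mu_4}$ changes it negligibly. Hence $\zeta_1*(d_3)_{[n]}=\zeta_1*\pi_1$ and $\zeta_2*(d_3)_{[k]}=\zeta_2*\pi_2$, up to negligible terms.

Besides $\nu_1=n\nu_3$ and $\nu_2=k\nu_3$, the only possible coincidence of frequencies in (c) is $\nu_1=k\nu_2$, when $n=k^2$. It contributes $\zeta_1*(d_2)_{[k]}$, which is negligible because $d_2$ has scale $\mu_3$. By (\ref{bal}) and Lemma 2, (c) holds at the frequencies $\nu_1$ and $\nu_2$.

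(iii) \emph{Balancing $d_3$.} Let $\Theta=\frac nk(1-r/(i\nu_3))$, and put
\[
q=-2d_3\,\frac{B'(u)-\Theta A'(u)}{B''(u)-\Theta A''(u)},\qquad y=d_3A'(u)+\tfrac12qA''(u),\qquad \zeta_3=\Phi^-_{k,\nu_3}(D)y .
\]
Then $d_3P'(u)+\frac12qP''(u)=(y,\Theta y)$, and Lemma 2(c) gives (c) at $\nu_3$. On $[1/\mu_8,1/\mu_1]$ the quotient defining $q$ equals $(1+o(1))x/r$. Hence $|q|\le C\xi^{-2}\mu_7\lambda^{-2}$, which gives (a). The proof is complete.

\section{Proof of Theorem 1}

Fix a smooth $\phi\ge0$ with $\phi=0$ on $[0,1]$, $\phi(t)^2\le t-1$ on $[1,3]$, and $\phi(t)^2=t-2$ for $t\ge3$. Put $\bar Q_{-1}=\varpi_{-1}=Q_0$ and, for $j\ge0$,
\[
\bar Q_j=Q_0-\delta_j\phi(Q_0/\delta_j)^2,\qquad \varpi_j=\min(Q_0,4\delta_j),\qquad \alpha_j=(\bar Q_{j-1}-\bar Q_j)^{1/2}.
\]
By Lemma 1(b), $\alpha_j$ has scale $\lambda_j$ and is supported in $\{Q_0\ge\delta_j\}\subset[c/\lambda_j,T_j/n]$. Also $\alpha_j^2\le C\delta_{j-1}$, and $\alpha_j^2\ge\delta_j$ where $Q_0\ge3\delta_j$.

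We construct real triples $(F_j,z_j,Q_j)$, with errors $E_j$, that satisfy the following conditions. Here $R_j=Q_j-\bar Q_{j-1}$, $h_i=F_{i+1}-F_i$ and $\kappa=0.3/L$.

\begin{itemize}
\item[(I)] For $i<j$, the functions $h_i$ and $z_{i+1}-z_i$ are supported in $[1/\lambda_{i+1},T_i]$. Moreover $|h_i|\le C\delta_{i-1}^{1/2}$, and $|D^mh_i|\le\lambda_i^{-1/5}\xi_i^{m-1}e^{-\sigma x}$ for $m\le N$.
\item[(II)] These functions, $R_j$ and $E_j$ are wave sums of stage $j$ with mode $0$. Their amplitudes satisfy $|g|\le\xi_j^{2M}$ and $|D^Ng|\le\lambda_j^N$.
\item[(III)] $|R_j|\le(2-2^{-j})\varpi_{j-1}^{1+\kappa}$ and $|E_j|\le(2-2^{-j})\varpi_{j-1}^{1.6}$.
\end{itemize}

Lemma 1 gives the case $j=0$. Assume (I)--(III) for some $j$, and drop the index from $F,z,Q,R,E,\alpha$. Derivatives of $P$ are evaluated at $F$.

We shall divide by $p(F)$ on sets $\{Q_0\ge c\delta_j\}$, where $p$ is a polynomial without zeros in $(0,1)$. Let $F^\flat=F_0+\sum_{i<j-J}h_i$. By (I), on these sets $1/p(F^\flat)$ is $O^*(1)$ and has scale $\lambda$, while $p(F)/p(F^\flat)-1=O(\lambda^{-1/2})$. So a bounded number of terms of the geometric series represents $1/p(F)$ as a wave sum, with negligible error. Division is always understood in this sense.

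\vspace{0.2cm}
\emph{Step 1: the main oscillation.} Let $\psi$ be a fixed smooth function of $Q_0/\delta_j$ with values in $[0,1]$, equal to $0$ where $Q_0\le3\delta_j$ and to $1$ where $Q_0\ge4\delta_j$. By (\ref{det}) and (III) we can write
\[
\psi E=-\tfrac12qP''-\tfrac14SP''',\qquad q,S=O^*(\xi^{-3.2}).
\]
With an arbitrary choice of sign, put
\[
w_1=\alpha+\psi R/\alpha,\qquad w_2=\pm\alpha,\qquad w_3=S/(w_1w_2)=O^*(\xi^{-1.2}).
\]
Since $|\psi R|/\alpha^2\le\lambda^{-1/4}$, the last division is again done by a geometric series. Add to $F$ the function
\[
w=w_1\cos\xi x+w_2\cos\sqrt2\,\xi x+w_3\cos(1+\sqrt2)\xi x .
\]
We call its modes $\pm1,\pm\sqrt2,\pm(1+\sqrt2)$ \emph{principal}. The parts of mode $0$ in $w^2$ and $w^3$ are $\frac12\sum w_l^2$ and $\frac32w_1w_2w_3$. Replace $Q$ by
\be\label{newQ}
Q'=Q-\tfrac12\sum_lw_l^2+q=\bar Q_j+(1-\psi)R-\tfrac12(\psi R/\alpha)^2-\tfrac12w_3^2+q .
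\ee
Then the part of mode $0$ in $\frac12(w^2+Q'-Q)P''+\frac16w^3P'''$ is $-\psi E$, up to a negligible term.

\vspace{0.2cm}
\emph{Step 2: the quadratic harmonics.} Let $t$ be a non-zero mode of $w^2$ that is not principal, and let $e_t$ be the part of $\frac12w^2P''$ with mode $t$. Put $\Theta_t=0$ if $n=2k$ and $t/2$ is principal, and $\Theta_t=n/k$ otherwise. In both cases $B'-\Theta_tA'$ has no zero in $(0,1)$. So we can solve
\[
v_tP'+e_t=y_t\,(1,\Theta_t)
\]
for wave sums $v_t,y_t=O^*(\xi^{-2})$ of mode $t$. Add $v=\sum_tv_t$ to $F$. For each term $ye^{i\nu x}$ of each $y_t$, add $-k^{-1}\nu^2ye^{i\nu x}$ to $z$.

\vspace{0.2cm}
\emph{Step 3: the principal modes.} Let $\Omega$ be the set of frequencies of $wP'+\frac12w^2P''$ that have a positive principal mode. If $n=2k$, include also $\nu/2$ for every frequency $\nu$ of every $y_t$ with $t>0$ and $\Theta_t=0$. For $\omega\in\Omega$ let $(g_1,g_2)$, possibly zero, be the amplitude of $wP'+\frac12w^2P''$ at $\omega$. Using Lemma 4, add
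\begin{align*}
&h_\omega+\xi^{-M}\big(g_1(x/k)e^{i\omega x/k}+g_2(x/n)e^{i\omega x/n}\big)&&\mbox{to }F,\\
&z_\omega+\xi^M\chi_{\mu_1}(x)e^{i\omega x}&&\mbox{to }z,\\
&q_\omega&&\mbox{to }Q',
\end{align*}
together with the complex conjugates.

We now compute the change in the error. By Lemma 2(a), only equal frequencies interact among the compactly supported parts of $z$ and $F_{[a]}$. The modes added to $z$ are of two kinds. Some are $m_1+m_2\sqrt2\ne0$ with integers $|m_1|,|m_2|\le2$. The others are $t/k$, $t/n$ and $t/(kn)$ with $t$ principal. Since $k\ge3$, none of them belongs to $k\mathbb Z[\sqrt2]$ or $n\mathbb Z[\sqrt2]$. So the additions to $z$ do not interact with $w$, $v$ or the earlier $h_i$. Up to $O^*(\xi^{-M})$, the change in $(z*F_{[k]},z*F_{[n]})$ consists of the following terms.

\begin{itemize}
\item The term $\xi^M\chi_{\mu_1}e^{i\omega x}$ annihilates $F_0+h_\omega$ by Lemma 4(b). It meets the two small copies of $g_1,g_2$ and, by Lemma 2(d), gives $(g_1,g_2)e^{i\omega x}$.
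\item The additions of Step 2 give $y_t(1,\Theta_t)+O^*(\xi^{-3})$, by Lemma 2(c). They meet a term of some $h_\omega$ only when $\Theta_t=0$. In that case Lemma 4(b), with $a=n$ and $\nu=n\omega/k$, removes the second component.
\item Each $z_\omega$ gives $h_\omega P'+\frac12q_\omega P''+O^*(\xi^{-4})$. This follows from Lemma 4(c), since $F=u+O(\xi^{-2})$ on $[0,1/\mu_1]$.
\item By Lemma 2(b), $z_0$ gives $O^*(\xi^{-r})$ against $w$, with modes in $\mathbb Z[\sqrt2]\setminus\{0\}$. Against the other additions to $F$ it gives $O^*(\xi^{-r-1})$.
\end{itemize}

The supports of $h_\omega$ and $q_\omega$ do not meet that of $w$. By Taylor's formula, the change in $P(F)+\frac12QP''(F)$ is therefore
\begin{align*}
&\Big(w+v+\sum h_\omega\Big)P'+\tfrac12\Big(w^2+Q'-Q+\sum q_\omega\Big)P''\\
&\qquad+\Big[wvP''+\tfrac16w^3P'''+\tfrac12Q'wP'''\Big]+O^*(\xi^{-4}),
\end{align*}
where the sums include the conjugates. The bracket is $O^*(\xi^{-3})$. Only $w^3$ contributes to its part of mode $0$, because $v$ has no principal mode. Since $r\ge3$, the error is now
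\[
(1-\psi)E+e+O^*(\xi^{-4}),
\]
where $e=O^*(\xi^{-3})$ has all its modes in $\mathbb Z[\sqrt2]\setminus\{0\}$. We have $Q_0(x/a)\ge cQ_0(x)$ for $a=k,n$. So, after a cutoff that changes $e$ negligibly, $e$ is supported in a set $\{Q_0\ge c\delta_j\}$.

\vspace{0.2cm}
\emph{Step 4: the terms of third order.} By (\ref{det}), write $e=-v'P'-\frac12q'P''$ with $v',q'=O^*(\xi^{-3})$. Add $v'$ to $F$ and $q'$ to $Q'$. The modes of $v'$ lie in $\mathbb Z[\sqrt2]\setminus\{0\}$, so $v'$ does not interact with the compactly supported parts of $z$. This removes $e$ at a cost of $O^*(\xi^{-4})$.

\vspace{0.2cm}
\emph{Step 5: the tails.} All additions to $F$ and $z$ are supported in $[c/\mu_8,T]$ and have non-zero modes. Their integrals against any fixed real exponential are therefore negligible. Subtract negligible multiples of fixed bumps supported in $(1,2)$, so that both total additions become orthogonal to $e^{m\sigma x/a}$ for all integers $0\le m\le2\Lambda$ and $a\in\{1,k,n\}$. For $x\ge2T$ the additions then meet only the remainders in Lemma 1(a). Integration by parts bounds the new error there by $C\xi^{-4M}e^{-2\Lambda\sigma x}$. This defines $(F_{j+1},z_{j+1},Q_{j+1})$.

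\vspace{0.2cm}
\emph{Verification of (I)--(III).} We have $h_j=w+O^*(\xi^{-2})$ and $|w|\le C\delta_{j-1}^{1/2}\le C\xi^{-1}\lambda^{-0.24}$. Now (I) follows from (\ref{interp}) and $e^{\sigma T}\le\lambda^{0.01}$.

For (II), absorb the factors $e^{it_{j-J}\xi_{j-J}x}$ into the amplitudes. They then have scale $\mu_9$, and $C\xi^{C'}\mu_9^N\le\lambda_{j+1}^N$. Each stage forms its frequencies by a bounded number of additions and dilations, and each $\xi_i$ is absorbed after $J$ further stages. So the coefficients $t_i$ do stay in fixed finite sets.

For (III), note that $\varpi_j=\varpi_{j-1}$ where $\psi<1$. Hence $(1-\psi)R$ and $(1-\psi)E$ satisfy the old bounds with the new weight. It remains to show that the new terms are at most $2^{-j-1}$ times the corresponding powers of $\varpi_j$. Let $\Sigma=\{Q_0\ge\delta_{j+1}\}$. This set contains $[c/\mu_8,2/\mu_1]$ and $\{Q_0\ge c\delta_j\}$.

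By (\ref{newQ}), Lemma 4(a) and Step 4, the new terms of $R_{j+1}$ are supported in $\Sigma$ and are $O(\delta_j\lambda^{-0.49})$. On $\Sigma$ we have $\varpi_j^{1+\kappa}\ge\delta_j\lambda^{-0.32}$.

The new terms of $E_{j+1}$ vanish on $[0,1/\lambda_{j+1}]$ and are of three kinds:
\begin{itemize}
\item terms $O^*(\xi^{-4})$ supported in $\Sigma$, where $\varpi_j^{1.6}\ge\xi^{-3.5}$;
\item terms $O^*(\xi^{-M})$ on $[1/\lambda_{j+1},2T]$, where $\varpi_j^{1.6}\ge\xi^{-12n}$;
\item the tails of Step 5 on $[2T,\infty)$, where $\varpi_j^{1.6}\ge\xi^{-5}e^{-1.6\Lambda\sigma x}$.
\end{itemize}
In every case we gain a positive power of $\lambda_j$. This proves (III) for large $\lambda_0$ and completes the induction.

\vspace{0.2cm}
\emph{Passage to the limit.} By (I), $F_j$ converges in $C^1$ to a cdf $F$ with density $f=(1+o(1))e^{-\sigma x}$, uniformly in $x$ as $\lambda_0\to\infty$. The $C^\gamma$ norm of $h_j'$ is $O(\lambda_j^{-1/5}\xi_j^\gamma)$, which is summable for $\gamma=1/(10G)$. By (III), the vector
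\[
(e_{1j},e_{2j})=P(F_j)-\big(z_j*(F_j)_{[k]},\ z_j*(F_j)_{[n]}\big)=E_j-\tfrac12Q_jP''(F_j)
\]
tends to $0$ uniformly. Therefore
\[
A(F_j)*D(F_j)_{[n]}-B(F_j)*D(F_j)_{[k]}=e_{1j}*D(F_j)_{[n]}-e_{2j}*D(F_j)_{[k]}\to0,
\]
and $F$ satisfies (\ref{conv}). No convergence of $z_j$ is required.

Finally, let $\varphi\in C_c^\infty(0,\infty)$ have integral $1$. For large $j$, the function $\alpha_j$ equals the constant $a_j=(2\delta_{j-1}-2\delta_j)^{1/2}$ on ${\rm supp}\,\varphi$. Integrate $F$ against $\varphi(x)e^{-i\sqrt2\xi_jx}$. The contributions of $F_j$ and of the terms with $w_1,w_3$ are negligible, and those of $h_j-w$ and $\sum_{i>j}h_i$ are $o(a_j)$. Thus
\[
\int\varphi(x)F(x)e^{-i\sqrt2\xi_jx}dx=\big(\pm\tfrac12+o(1)\big)a_j,
\]
with the sign chosen in Step 1. If $f$ had bounded variation on an interval containing ${\rm supp}\,\varphi$, the integral would be $O(\xi_j^{-2})$. This is impossible, since $a_j\xi_j^2\to\infty$. Two sequences of signs that differ infinitely often give different limits, so there is a continuum of solutions. Replacing $F(x)$ by $F(x/\sigma)$ completes the proof of the theorem.

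\section{Proof of Theorem 2}

Only the ``only if'' part needs proof, and we may take $\theta=1$. If $n=2$, cancelling a Laplace transform in (\ref{eq}) gives $1-F(x)=(1-F(x/2^m))^{2^m}$, which tends to $e^{-x}$. So let $n\ge3$ and $q=n/k$. Put
\[
h=F-u,\qquad U(s)=s(s+1)\hat h(s),\qquad I(\sigma)=\int_0^\infty h(x)^2e^{-\sigma x}dx .
\]
In this section $\sigma={\rm Re}\,s$ and $\tau=|s|/\sigma$. Since $h=o(x)$ at $0$, we have $\sigma^3I(\sigma)\to0$ and, uniformly, $U(s)/\tau^2\to0$ as $\sigma\to\infty$. Suppose that $h\not\equiv0$. Then there are arbitrarily large $\sigma_0$ such that, with $I_0=I(n\sigma_0)>0$,
\be\label{I}
I(n\sigma)\le I_0(\sigma_0/\sigma)^3,\qquad \sigma\ge\sigma_0 .
\ee
Constants below do not depend on $\sigma_0$.

We have ${\rm E}e^{-sX_1}=(1+U(s))/(1+s)$. Expanding $(1-F)^m$ to first order in $h$ gives ${\rm E}e^{-sX_{1:m}}=(1+a_m(s))\,m/(m+s)$, where
\be\label{am}
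a_m(s)=\frac s{s+m-1}\,U(s+m-1)+O\big(|s|^2I(\sigma)\big),\qquad \sigma\ge1.
\ee
Equation (\ref{eq}) becomes
\be\label{rec}
\big(1+U(s)\big)\big(1+a_k(ns)\big)=\big(1+U(qs)\big)\big(1+a_n(ns)\big).
\ee
For $\sigma\ge\sigma_0$ and $\eta\ge0$, put $v=(\sigma_0/\sigma)^{1/2}$ and
\[
W_\eta(s)=\tau^2\big(\sigma_0^2I_0v^2+\eta(1+v)\big).
\]
By (\ref{I}), $|s|^2I(n\sigma)\le W_0(s)$. For some $c_1>0$,
\be\label{gap}
W_\eta(s)-W_\eta(qs)\ge c_1\big(W_0(s)+vW_\eta(s)\big).
\ee
Since $n>q$, it follows that for a small $c_2>0$ every point $s'$ of the disc $|s'-ns|\le c_2\sigma v$ satisfies ${\rm Re}\,s'\ge q\sigma$ and $W_\eta(s')\le W_\eta(s)$.

We claim that there are constants $K$ and $c_3$ such that, for large $\sigma_0$ and all $\eta>0$,
\be\label{claim}
|U(s)|\le KW_\eta(s)\quad\mbox{whenever }\sigma\ge\sigma_0\mbox{ and }W_\eta(s)\le c_3 .
\ee
For fixed $\eta$ this holds when $\sigma$ is large enough. So it suffices to prove it at $s$, assuming it for real parts at least $q\sigma$. By this assumption, $|U|\le KW_\eta(s)$ on the disc above and at $qs$. If $c_3$ is small in terms of $K$, then $|U(qs)|\le1/2$ and $|a_k(ns)|\le1/2$. Now (\ref{rec}), (\ref{am}) and Cauchy's estimate for $U'$ give
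\[
|U(s)-U(qs)|\le3|a_n(ns)-a_k(ns)|\le C\big(W_0(s)+K\sigma_0^{-1}vW_\eta(s)\big).
\]
If $K$ and $\sigma_0$ are at least $C/c_1$, then (\ref{gap}) yields (\ref{claim}).

Let $\eta\to0$. Since $\sigma_0^2I_0$ is small, we obtain $|\hat h(\sigma_0+it)|\le KI_0$ for $|t|\le T:=c_4I_0^{-1/2}$.

Put $H(x)=h(x)e^{-\sigma_0x}$ for $x\ge0$ and $H(x)=0$ for $x<0$. As $F$ is non-decreasing and $|h(x)|\le Cx$, we have $H(x+y)-H(x)\ge-Cy$ for $y>0$. Esseen's smoothing argument \cite[XVI.3]{Fe} uses only this one-sided bound, and gives
\[
\sup|H|\le C\Big(\int_{-T}^T|\hat h(\sigma_0+it)|\,dt+\frac1T\Big)\le CI_0^{1/2}.
\]
Consequently
\[
I_0=\int_0^\infty H(x)^2e^{-(n-2)\sigma_0x}dx\le CI_0/\sigma_0,
\]
which is impossible for large $\sigma_0$. Hence $h\equiv0$, and the proof is complete.

\begin{thebibliography}{99}
\bibitem{ADMO} D.G. Aleksi\'c, D. D\v zami\'c, B. Milo\v sevi\'c, M. Obradovi\'c, Extending an order-statistic characterization of the exponential distribution, arXiv:2607.13302 (2026).
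\bibitem{AV} B.C. Arnold, J.A. Villase\~nor, Exponential characterizations motivated by the structure of order statistics in samples of size two, Statist. Probab. Lett. 83 (2013) 596--601.
\bibitem{CLS} A. Casta\~no-Mart\'inez, F. L\'opez-Bl\'azquez, B. Salamanca-Mi\~no, Random translations, contractions and dilations of order statistics and records, Statistics 46 (2012) 57--67.
\bibitem{CY} S. Chakraborty, G.P. Yanev, Characterizations of exponential distribution based on two-sided random shifts, arXiv:1701.00871 (2017).
\bibitem{DS} C. De Lellis, L. Sz\'ekelyhidi Jr., Dissipative continuous Euler flows, Invent. Math. 193 (2013) 377--407.
\bibitem{Fe} W. Feller, An Introduction to Probability Theory and Its Applications, Vol. II, 2nd ed., Wiley, 1971.
\bibitem{GK} J. Galambos, S. Kotz, Characterizations of Probability Distributions, Lecture Notes in Math. 675, Springer, 1978.
\bibitem{MO} B. Milo\v sevi\'c, M. Obradovi\'c, Some characterizations of the exponential distribution based on order statistics, Appl. Anal. Discrete Math. 10 (2016) 394--407.
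\bibitem{Na} J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954) 383--396.
\bibitem{Ni} Ya.Yu. Nikitin, Tests based on characterizations, and their efficiencies: a survey, Acta Comment. Univ. Tartu. Math. 21 (2017), no. 1; arXiv:1707.01522.
\bibitem{Ro} H.-J. Rossberg, Characterization of the exponential and the Pareto distributions by means of some properties of the distributions which the differences and quotients of order statistics are subject to, Math. Operationsforsch. Statist. 3 (1972) 207--216.
\bibitem{WA} J. Weso\l owski, M. Ahsanullah, Switching order statistics through random power contractions, Aust. N. Z. J. Stat. 46 (2004) 297--303.
\bibitem{YC} G.P. Yanev, S. Chakraborty, A characterization of exponential distribution and the Sukhatme--R\'enyi decomposition of exponential maxima, Statist. Probab. Lett. 110 (2016) 94--102.
\end{thebibliography}

\end{document}
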